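# Fast or Slow: Exactly Optimal Waiting Under the Pull Model Is PSPACE-Complete for Heterogeneous Servers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the Pull model, a user sends one request to $n$ servers and keeps the freshest response received before she stops waiting. Li et al. found the best fixed number of responses for identical servers with Poisson updates and exponential response times, and left heterogeneous servers open. Keeping Poisson updates, we determine which of the other assumptions make optimal waiting tractable for a user who knows the system and may stop adaptively. Our main result is that deciding whether to keep waiting is PSPACE-complete under polynomial-time Turing reductions, even if each server is independently either fast or slow with probability $1/2$. The same holds with a common update rate and three-valued response times. Unless PSPACE $\subseteq$ P/poly, the optimal rule has no polynomial-size circuit, however much is computed offline. The problem is #P-hard when only the update rates differ. It is solvable in polynomial time for exponential response times with arbitrary rates, and for identical servers with finitely supported response times. The hardness concerns exponentially small differences in the Age-of-Information: for fixed $\epsilon$, a sampling rule comes within a factor $1+\epsilon$ of the optimum with work linear in $n$.

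## I. Introduction

Stock quotes, fares and sensor readings are often served from several replicas, each refreshed on its own schedule. A client of such a service cares about how old the data are when she acts on them. The *Age-of-Information (AoI)* measures this [1].

The *Pull* model of [2], [3] describes her dilemma. She sends a request to all the servers. Each further response may carry fresher data, but everything she holds ages while she waits for it. For Poisson updates, Li et al. [3] give a formula for the best fixed number of responses. They assume a common update rate, a common response-time distribution, and that this distribution is exponential (or uniform). They point to heterogeneous servers as the realistic case that their analysis does not reach.

One would expect a simple optimal rule in that case too. The user makes only one decision, the servers are independent, and each responds once. No response is ever lost by waiting, and an outstanding response can only help. *We show that the problem is nevertheless as hard as any problem solvable in polynomial space, even when each response time is decided by one fair coin.*

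Our contributions are the following.

- We prove that the decision to wait or stop is PSPACE-complete under Turing reductions (Theorem 3). Two-valued response times suffice if the update rates differ, and three-valued ones suffice if they are equal.
- We classify the remaining combinations of the three assumptions, as shown in Table I (Theorems 1–3).
- We rule out compact descriptions of the optimal rule unless PSPACE $\subseteq$ P/poly. We also prove PSPACE-hardness of the classical fishing problem with non-identical capture times (Corollaries 1 and 2).
- We show that the hardness disappears at any fixed relative accuracy (Theorem 4), and that it persists for the exponential utility of [3] (Theorem 5).

**Table I.** Complexity of the waiting decision under Poisson updates.

| Response times | Common update rate | Different update rates |
|---|---|---|
| Exponential, any rates | P | P |
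| One common finite distribution | P | #P-hard |
| Different finite distributions | PSPACE-complete | PSPACE-complete |

Section II reviews earlier work, and Section III gives the model. Section IV treats the AoI, Section V treats the utility, and Section VI concludes.

## II. Related Work

The Pull model was introduced in [2] and developed in [3]. Related studies treat the staleness of quorum reads [4] and the timing of update requests [5]. We know of no earlier published hardness result for the waiting decision.

In the *fishing problem* of Starr [6], one stops a search so as to maximize the number of captures minus a time cost. That literature concentrates on identically distributed capture times. Its basic tool is the monotone case of optimal stopping [7, Ch. 5], and Theorem 1 is an application of that tool.

PSPACE-hardness is known for richer problems, including partially observed control [8], online stochastic matching [9] and the pricing of compound options [10]. Single-choice problems with independent values can be NP-hard when the decision maker also controls inspection [11], [12]. The closest result is due to Teng and Yang [13]. They prove #P-hardness of the prophet secretary problem, in which values arrive in random order and cannot be recalled. Theorem 3(c), like their result, starts from counting subset sums.

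Our PSPACE-hardness proof borrows two standard devices. One is the simulation of negation by pairs of wires [14]. The other is the replacement of quantifiers by sums and products, in the spirit of [15]. The new step is the construction in Sections IV-D and IV-E.

Approximation schemes for general stopping problems appear in [16], [17]. Theorem 4 combines a truncation of time with the sparse sampling method of Kearns, Mansour and Ng [18].

## III. System Model

A request is sent to $n$ servers at time 0. Server $i$ is updated by a Poisson process of rate $\lambda_i$, so its age $A_i$ at time 0 is exponential with rate $\lambda_i$. Its response arrives at time $R_i$ and reveals $i$ and $A_i$. All these random variables are independent, and the user knows their distributions.

At time 0 the user holds a copy of age $x$. Let
$$X_t=\min\Big\{x,\ \min_{i:R_i\le t}A_i\Big\}.$$
A *waiting rule* is a possibly randomized stopping time $\tau$ for her observations. Her AoI when she stops is $\tau+X_\tau$. The $(n,k)$ scheme of [3] is the rule that stops at the $k$-th response.

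Starting with a copy loses no generality. A user with no copy must wait for the first response. Her problem at any later moment has the above form, with the pending servers and their residual response times.

The *benefit of waiting* is
$$B=x-\inf_\tau \mathbb E[\tau+X_\tau]\ge0 .$$
Stopping now is optimal exactly when $B=0$. We ask two questions.

*(Q1): Can the user decide efficiently whether to keep waiting?*

*(Q2): If not, does the optimal rule have a short description that could be computed offline?*

We formalize (Q1) as the problem WAIT. Its input consists of $x$, the $\lambda_i$, the distributions of the $R_i>0$, and an integer $p$ in unary. The distributions are either all exponential or all listed atom by atom. All other numbers are rational and written in binary. Given that $B=0$ or $B\ge2^{-p}$, the task is to decide which holds. The gap avoids exact comparison of transcendental numbers.

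## IV. AoI Minimization

We first solve the tractable cases (Section IV-A). We then state and prove the main theorem (Sections IV-B to IV-F) and discuss extensions (Section IV-G).

### A. Tractable Cases

**Theorem 1.** *Let $R_i$ be exponential with rate $\nu_i$. It is optimal to stop as soon as*
$$I_t:=\sum_{i:R_i>t}\nu_i\Big(X_t-\frac{1-e^{-\lambda_iX_t}}{\lambda_i}\Big)\le1 .$$
*WAIT is then solvable in polynomial time.*

*Proof.* The bracket is $\mathbb E(y-A_i)^+$ evaluated at $y=X_t$. Hence $X_t+\int_0^tI_s\,ds$ is a martingale. Both $X$ and $I$ are bounded, so every rule with finite mean satisfies
$$\mathbb E[\tau+X_\tau]=x+\mathbb E\int_0^\tau(1-I_t)\,dt .$$
Since $I_t$ is non-increasing, the stated rule $\tau^*$ minimizes the integral on every path.

Moreover, $B>0$ exactly when $I_0>1$, and $B\le(I_0-1)^+\mathbb E\tau^*\le(I_0-1)^+x$. So polynomially many bits of $I_0$ decide WAIT. ∎

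**Theorem 2.** *WAIT is solvable in polynomial time if all servers have the same update rate and the same finitely supported response-time distribution. The same holds for arbitrary update rates if all response times are deterministic.*

The proof is in Appendix A.

### B. Hardness of Optimal Waiting

Hardness always refers to polynomial-time Turing reductions.

**Theorem 3.** *For finitely supported response times, WAIT is in PSPACE. It is PSPACE-hard in each of the following cases:*

*(a) each $R_i$ is uniform on two values, which may coincide;*

*(b) all update rates are equal, and each $R_i$ takes at most three values.*

*It is #P-hard in the following case:*

*(c) all the $R_i$ are uniform on the same two values.*

*Remark.* By Theorem 2, the number of values in (a) cannot be lowered unless P = PSPACE. The optimal action is unique in every instance that the reductions use. Hence implementing any optimal rule is equally hard.

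The proof shows that servers can run a very restricted kind of program. We then make these programs store bits, evaluate circuits and evaluate quantifiers.

### C. From Programs to Servers

When updates are rare, a response is worth almost a fixed amount.

**Lemma 1.** *Let $x=1$ and $\lambda_i=2\varepsilon w_i$, where $w_i>0$ is called the worth of server $i$, and put $W=\sum_iw_i$. Let all response times lie in $\{t_1,\dots,t_H,2\}$, where $0<t_1<\dots<t_H\le1$. Let $\Phi^*$ be the maximum of*
$$\Phi(\tau)=\mathbb E\Big[\sum_iw_i\mathbf 1\{R_i\le\tau\}-\tau/\varepsilon\Big]$$
*over rules with values in $\{t_1,\dots,t_H\}$. Then $B\ge\varepsilon\Phi^*-3\varepsilon^2W^2$. If $\Phi^*<0$, stopping at once is the only optimal action.*

*Proof.* Nothing is learned between the $t_h$. Waiting until time 2 costs at least 2, which is no better than stopping at $t_H$. So we need only consider stopping at $0,t_1,\dots,t_H$.

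Put $Y_i=(1-A_i)^+$. Then $1-X_\tau=\max_iY_i\mathbf 1\{R_i\le\tau\}$. The corresponding sum exceeds this maximum by at most the number of pairs of servers with both ages below 1. That number has mean at most $(\sum_i\lambda_i)^2/2$.

The history before $R_i$ does not involve $A_i$, so the event $\{R_i\le\tau\}$ is independent of $A_i$. Also $\lambda_i/2-\lambda_i^2/6\le\mathbb EY_i\le\lambda_i/2$. Therefore
$$\varepsilon\Phi(\tau)-3\varepsilon^2W^2\le1-\mathbb E[\tau+X_\tau]\le\varepsilon\Phi(\tau),$$
which gives both claims. ∎

The ages are independent of the response times, so rules that ignore the ages attain $\Phi^*$.

A *program* builds a real function $V$ of Boolean variables. It starts from $V=0$ and has four kinds of instruction, with rational parameters.

- **add** $c$: replace $V$ by $V+c$.
- **add** $a\xi$: replace $V$ by $V+a\xi$, where $a\ne0$ and $\xi$ is a *new* variable.
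- **max** $\theta$: replace $V$ by $\max\{V,\theta\}$.
- **avg** $\xi$: replace $V$ by its average over $\xi\in\{0,1\}$.

A variable is *live* if it has been added and not yet averaged.

**Lemma 2.** *With an oracle for WAIT in case (a), or in case (b), one can compute in polynomial time the exact value of any program at any setting of its live variables.*

*Proof.* The value has a known common denominator and a known bound, both of polynomial bit length. By binary search, it suffices to find the sign of $V$ when $|V|\ge\delta$, for a known $\delta\in(0,1]$ of polynomial bit length. By inserting constants, and replacing $\xi$ by $1-\xi$ where necessary, we may assume that all thresholds $\theta$ are 0 and all weights $a$ are positive.

Read the program backwards, and cut it at the max instructions into stages $1,\dots,H$. This defines a game. In stage $h$, the variables averaged there are tossed as fair coins and *shown*. The player receives the sum $c_h$ of the constants of the stage, and is *paid* $a\xi$ for each variable added there. She may quit between stages. Live variables are shown before the game starts. By backward induction, $V$ is her optimal expected income.

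Put $t_h=\varepsilon(g_1+\dots+g_h)$, with gaps $g_h>0$ chosen below. Each variable gets one server, and each stage gets an extra server that responds surely at $t_h$. The server of a live variable equal to 0 is omitted, as if it had already responded.

*Case (a).* The server of $\xi$ has worth $a$. If $\xi=0$ it responds at the stage where $\xi$ is shown. If $\xi=1$ it responds at the stage where $\xi$ is paid. The extra server has worth $|c_h|+1$, and
$$g_h=|c_h|+1-c_h+\tfrac12\sum_{\xi\text{ shown in stage }h}a .$$
The last term cancels the expected worth of the fast responses. So each stage has the same conditional expected income as in the game, and $\Phi^*=V$. Put $\eta=1$ in this case.

*Case (b).* Every server has worth 1. Choose $\eta\in(0,1]$ with $\eta a\le1$ and $\eta|c_h|\le1/2$ throughout. If $\xi=0$, its server responds when $\xi$ is shown. If $\xi=1$, it responds when $\xi$ is paid with probability $\eta a$, and at time 2 otherwise. Put
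$$g_h=1-\eta c_h+\tfrac12\,\#\{\xi\text{ shown in stage }h\}.$$
Whether a slow server responded at its paying stage says nothing about later stages. Hence $\Phi^*=\eta V$.

In both cases, choose $\varepsilon$ of polynomial bit length with $t_H\le1$ and $3\varepsilon W^2\le\eta\delta/2$. By Lemma 1, $B=0$ if $V<0$, and $B\ge\varepsilon\eta\delta/2$ if $V>0$. ∎

From now on, the reduction may *query* values of the program built so far.

### D. Storing Bits

Each variable is added only once, so $V$ is monotone in it. To escape this restriction, we store a bit in two variables whose weights cancel when they agree. They disagree half of the time. We arrange that the value on those outcomes is independent of all bits stored afterwards, so that it can eventually be subtracted as a constant.

A *register* is a pair $(\alpha,\beta)$ of live variables. Its *error* is $e=\alpha-\beta$. If $e=0$, the register is *valid* and holds the bit $b=\alpha$. Otherwise it is *positive* or *negative*, according to the sign of $e$. The live registers are numbered $1,2,\dots$ in order of creation.

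Let $L$ bound both the number of registers ever created and the number removed. Put $\Gamma=1000\cdot4^L$. The $s$-th register ever created has *scale* $\Gamma^{L+1-s}$. We write $\mu_k$ for the scale of the register now numbered $k$.

There may also be one unpaired variable $\omega$, which is the first half of the next register. Its coefficient $m\ge0$ is at most the scale of that register, and $m=0$ when $\omega$ is absent.

We say that $V$ is in *normal form* if the following hold.

- **(N1)** If all registers are valid, then $V=-d(b,\omega)+o\,b_1+m\omega$.
- **(N2)** If the first invalid register is negative, then $V=-2$.
- **(N3)** If the first invalid register is $k$ and it is positive, then
$$V=\sum_{i\ge k}M_{ki}\,e_i+J_k(b_1,\dots,b_{k-1})+m\omega .$$

Here $o$ and the $M_{ki}$ are constants. We require $0\le d\le1$, $|o|\le1/2$ and $|J_k|\le1$. After $t$ removals, we also require that $d$ take values in $4^{-t}\mathbb Z$ and that $4^{-t}\mu_i\le M_{ki}\le\mu_i$. The function $d$ carries the computation, and the terms $o\,b_1$ and $m\omega$ are temporary.

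Write $O_k$ for any quantity of absolute value at most $20\mu_k/\Gamma$. It absorbs the small constants below and all terms from registers created after $k$. By comparison, every coefficient of $e_k$ in (N3) is at least $1000\mu_k/\Gamma$.

Let $T$ be a list of instructions, each being "max 0" or the addition of a variable of one of the next two registers. Such a variable has weight plus or minus the scale of its register. Write $T(v)$ for the result of running $T$ on the value $v$, and $Z$ for the sum of the terms that $T$ adds. If $v$ exceeds the total absolute weight in $T$, then $T(v)=v+Z$.

The procedure REMOVE$(j,T)$ is defined for $j=1$, and also for $j=2$ when $o=0$ and $\omega$ is absent.

1. Query the value $P$ of $V$ when register $j$ is positive and all other variables are 0. Put $\theta=(o-2)/2$.
2. Append: avg $\alpha_j$; add $-\theta$; the list $T$; avg $\beta_j$; add $\theta/2-P/4$. Call the result $V'$.
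3. Append: max $-2$.

Put $o'=0$ if $j=1$, and $o'=(J_2(1)-J_2(0))/4$ if $j=2$. Then $|o'|\le1/2$, and one more query determines $o'$.

**Lemma 3.** *Let $V$ be in normal form, and consider its registers other than $j$.*

*(i) Suppose that they are all valid. Let $d_0,d_1$ be the values of $d$ at $b_j=0,1$. Then*
$$V'=\tfrac12\Big[T\Big(\frac{m\omega-d_1}{2}\Big)+Z+m\omega\Big]-\frac{d_0}{4}+o'b_1. \tag{1}$$

*(ii) If the first invalid one is negative, then $V'<-2$.*

*(iii) If the first invalid one is positive, then $V'-Z$ has the form (N3) on the remaining old registers. The coefficient of $\omega$ is $3m/4$, and the bounds for $t+1$ removals hold.*

*Proof.* Let $V_{\alpha\beta}$ be the values of $V$ at the four settings of register $j$. Then
$$V'=\tfrac12T\Big(\frac{V_{11}+V_{01}}2-\theta\Big)+\tfrac12T\Big(\frac{V_{00}+V_{10}}2-\theta\Big)+\frac\theta2-\frac P4. \tag{2}$$

First suppose that no register before $j$ is invalid. Then $V_{01}=-2$ and
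$$V_{10}=P+4o'b_1+\sum_{i>j}M_{ji}e_i+m\omega=M_{jj}+O_j .$$
Since $V\ge-2$ everywhere, the second occurrence of $T$ in (2) simply adds $Z$.

In case (i), $V_{11}=-d_1+o+m\omega$ and $V_{00}=-d_0+m\omega$. Substitution gives (1).

In the other cases, let $k>j$ be the first invalid register other than $j$. In case (ii), $V_{00}=V_{11}=-2$. Hence $V'=-M_{jk}/4+O_k<-2$.

In case (iii), $V_{11}=M_{kk}+O_k$, so the first occurrence of $T$ also adds $Z$. Let $J_k^0,J_k^1$ be the values of $J_k$ at $b_j=0,1$. Then
$$V'-Z=\sum_{i\ge k}\frac{2M_{ki}+M_{ji}}4\,e_i+\Big(\frac{J_k^0+J_k^1-o}4+o'b_1\Big)+\frac34m\omega .$$
The bracket depends only on the remaining bits before $k$. Its absolute value is at most 1, because $o=0$ or $o'=0$. The new coefficients satisfy their bounds.

It remains to treat $j=2$ with register 1 invalid. Here $m=0$. If register 1 is negative, all four values are $-2$, so $V'=-M_{22}/4+O_2<-2$. If it is positive, all four values are $M_{11}+O_1$, and both occurrences of $T$ add $Z$. The term in $e_2$ averages to zero. The coefficient $M_{11}$ becomes $M_{11}-(P-2)/4$, which lies in $[M_{11}/4,M_{11}]$. The other terms are unchanged. ∎

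### E. Evaluating Circuits

**Lemma 4.** *Let $D$ be a circuit of two-input AND and OR gates in which every input and gate leads to the output. With queries, one can build in polynomial time a program and a number $\sigma>0$ with these properties.*

- *The live variables form one register per input of $D$, in any prescribed order.*
- *If all registers are valid, then $V=-\sigma D(b)$.*
- *Otherwise $V$ depends only on the errors and on the bits before the first invalid register.*

*Proof.* Say that $V$ *computes* a monotone Boolean function $G$ if it is in normal form with $o=0$ and no $\omega$, and $d(b)>0$ exactly when $G(b)=1$.

For a new register $(\alpha,\beta)$ of scale $\mu$, let PASS be the list
$$\text{add }\mu\alpha;\quad\text{max }0;\quad\text{add }-\mu\beta .$$
On an input $v\in[-1,0]$ it returns $\mu e+\alpha v$. So the program "add $-1$; PASS; max $-2$" computes $G(b)=b$.

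We describe five moves. Parts (ii) and (iii) of Lemma 3 give the normal form whenever a remaining old register is invalid. So we need only examine (1). Registers are numbered as they were before the move, and the new bits $y,y'$ go to the end of the list.

*Rotate.* Apply REMOVE(1, PASS). By (1),
$$V'=\mu e-(d_0+\alpha d_1)/4 .$$
This is below $-2$ if $e=-1$, and has the form (N3) if $e=1$. If the new register holds $y$, the new $d$ is $(d_0+yd_1)/4$. Since $G$ is monotone, this is positive exactly when $G(y,b_2,\dots)=1$. The first bit has thus moved to the end.

*Swap.* Apply REMOVE(2, PASS) and then REMOVE(1, PASS). The calculation is the same twice. The first call leaves the offset $o'b_1$, and its new $J$ has absolute value at most $1/2+1/2$. The second call clears the offset. The first two bits move to the end in reversed order.

*Or.* Take two new registers $(\alpha,\beta)$ and $(\alpha',\beta')$, with scales $\mu>\mu'$ and errors $e,e'$. Apply REMOVE$(1,T)$ with the list
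$$\text{add }\mu\alpha;\quad\text{add }\mu'\alpha';\quad\text{max }0;\quad\text{add }-\mu\beta;\quad\text{add }-\mu'\beta' .$$
Then $Z=\mu e+\mu'e'$ and
$$V'=Z-\big(d_0+(\alpha\vee\alpha')d_1\big)/4 .$$
If the first invalid new register is negative, then $V'<-2$. If it is positive, then $\alpha\vee\alpha'=1$ and (N3) holds. The result computes $G(y\vee y',b_2,\dots)$.

*And.* Let $T$ be PASS on the first new register followed by PASS on the second, and apply REMOVE$(1,T)$.

- If $e=1$, no max in $T$ binds, so $V'=Z-(d_0+d_1)/4$. This has the form (N3).
- If $e=-1$, then $T(-d_1/2)\le0$, so $V'\le Z/2<-2$.
- If $e=0$, then $V'=\mu'e'-(d_0+\alpha\alpha'd_1)/4$, and we argue as in Rotate.

The result computes $G(y\wedge y',b_2,\dots)$.

*Merge.* Apply REMOVE$(1,T)$ with the list "add $\mu\omega$; max 0". Formula (1), with the old $m$ equal to 0, gives
$$V'=\mu\omega-(d_0+\omega d_1)/4 .$$
So we obtain a normal form with $m=\mu$. Apply REMOVE$(1,T)$ again, with the list "max 0". In terms of the updated $d$, formula (1) gives
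$$V'=\tfrac34\mu\omega-(d_0+\omega d_1)/4 .$$
So we obtain a normal form with $m=3\mu/4$. Finally append "add $-\tfrac34\mu\omega'$; max $-2$".

The term in $\omega$ was the same in (N1) and (N3). It is now $3\mu/4$ times the error of the register $(\omega,\omega')$. Settings with value $-2$ keep that value. Thus the normal form holds with this new last register, whose $J$ is $-d(b,1)$. The result computes $G(y,y,b_3,\dots)$.

Rotate and Swap produce any ordering of the registers in polynomially many moves. Label the initial register with the output wire of $D$, and process the gates in reverse topological order. For each gate, merge all registers labelled with its output and bring the result to the front. Replace it by the two inputs of the gate, using And or Or. At the end, merge repeated inputs and sort the registers. The sequence of moves depends only on $D$, so a polynomial $L$ can be fixed in advance.

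Now $V$ computes $D$, and every positive value of $d$ is at least $\sigma=4^{-L}$. Append "max $-\sigma$". The stated properties follow from (N1)–(N3). ∎

### F. Proof of Theorem 3

*Cases (a) and (b).* It is PSPACE-complete to decide the truth of
$$Q_1z_1\cdots Q_rz_r\ \varphi(z),$$
where the quantifiers alternate and $\varphi$ is in 3-CNF [19]. We reduce from this problem in three steps.

*Step 1: sums and products with Boolean values.* Let $v(z_1,\dots,z_j)$ be the truth value of the formula that remains after $z_1,\dots,z_j$ are fixed. Introduce bits $f_j^0,f_j^1$, read as guesses of this value for $z_j=0$ and $z_j=1$. Put $q_0=1$ and $q_j=f_j^{z_j}$.

Call level $j$ *consistent* if $q_{j-1}$ equals $f_j^0\vee f_j^1$ when $Q_j=\exists$, and equals $f_j^0\wedge f_j^1$ when $Q_j=\forall$. Define
$$F_j=\mathbf 1\{\text{levels }1,\dots,j\text{ are consistent and }q_j=v(z_1,\dots,z_j)\}.$$
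The function $F_r$ has a polynomial-size circuit, and $F_0$ is the truth value we want.

The product of $F_j$ over $z_j$ equals 1 exactly when levels $1,\dots,j$ are consistent and both guesses at level $j$ are right. Therefore
$$F_{j-1}=\sum_{f_j^0}\sum_{f_j^1}\prod_{z_j}F_j, \tag{3}$$
and at most one term of the double sum is non-zero.

*Step 2: representing $F_r$.* List the arguments of $F_r$ as $y_1,\dots,y_N$, in the order in which (3) eliminates them. By De Morgan's laws, there is a polynomial-size monotone circuit $D_0(u,u')$ with $D_0(y,1-y)=1-F_r(y)$. Put
$$D_i=(u_i\wedge u_i')\vee\big((u_i\vee u_i')\wedge D_{i-1}\big),\qquad i=1,\dots,N .$$
Thus $D_i=D_{i-1}$ if $u_i\ne u_i'$, and $D_i=u_i$ otherwise. Apply Lemma 4 to $D_N$, with the input order $u_1,u_1',\dots,u_N,u_N'$.

The registers of $u_i$ and $u_i'$ form *block* $i$, which has four variables. A setting of the block is *proper* if both registers are valid and hold different bits. It then encodes $y_i=u_i$. Say that $V$ *represents* a Boolean function $F$ if the following hold for known numbers $c$ and $\sigma>0$.

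- **(R1)** If all blocks are proper, then $V=c+\sigma F(y)$.
- **(R2)** If block $i$ is improper and all later blocks are proper, then $V$ does not depend on the values that the later blocks encode.

Our program represents $F_r$. Indeed, (R1) holds with $c=-\sigma$. In (R2), if some register is invalid, the claim is the last property in Lemma 4. Otherwise $u_i=u_i'$, and $V=-\sigma u_i$.

*Step 3: eliminating the blocks.* Let $V$ represent $F$, and average the four variables of its first block. When the other blocks are proper, the result is
$$c'+\frac{\sigma}{16}\big(F(0,y)+F(1,y)\big),\qquad c'=\frac{2c+K}{16},$$
where $K$ is the sum of $V$ over the 14 improper settings of the first block. By (R2), $K$ does not depend on $y$, and 14 queries determine it.

If $F(0,y)+F(1,y)$ is always Boolean, this gives (R1) for the sum. To obtain (R1) for the product, append "max $c'+\sigma/16$". The result is
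$$c'+\frac\sigma{16}+\frac\sigma{16}F(0,y)F(1,y).$$
Both operations preserve (R2) for the remaining blocks. Following (3), we reach a program with no live variables and value $c+\sigma F_0$, where $c$ and $\sigma$ are known. One more query decides the formula.

The program has polynomial length, and the scales have $O(L^2)$ bits. Every computed constant comes from boundedly many earlier dyadic values by sums, differences and divisions by 2, 4 or 16. So each instruction adds $O(1)$ bits to the numbers involved. By Lemma 2, the reduction runs in polynomial time.

*Case (c).* Counting the subsets of positive integers $a_1,\dots,a_n$ with a given sum $k\ge2$ is #P-hard. For fair coins $\xi_i$, put $G(k)=\mathbb E(\sum_ia_i\xi_i-k)^+$. The count equals
$$2^n\big(G(k-1)-2G(k)+G(k+1)\big).$$
To compute $G(k)$ for $k\ge1$, give server $i$ worth $a_i$. For $\theta>0$, let every $R_i$ be uniform on
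$$t_1=\varepsilon\Big(\theta+\tfrac12\sum_ia_i\Big),\qquad t_2=t_1+\varepsilon k .$$
Then $\Phi^*=G(k)-\theta$. By Lemma 1, binary search over the odd multiples $\theta$ of $2^{-n-1}$ finds $G(k)$.

*Membership in PSPACE.* Round each $\min\{A_i,x\}$ down to a multiple of $x2^{-q}$. This changes the optimum by at most $x2^{-q}$, because the discarded digits say nothing about other servers. The Bellman recursion has one level for each possible response time. Evaluate it depth first, enumerating the arriving sets and rounded ages one at a time. Each node has at most exponentially many children. So a polynomial $q$ and polynomially many working bits give error below $2^{-p}/3$, in polynomial space. ∎

### G. Extensions

*1) Offline computation.* We now answer (Q2). Consider a system in which some servers may respond at time 0. Suppose that the user holds a copy of age 1 and that these first responses are staler. Her optimal action is then a function of the set of pending servers.

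**Corollary 1.** *Consider either case (a) or case (b). Suppose that, for every system, an optimal action is computed from the pending set by a Boolean circuit of size polynomial in the description of the system. Then PSPACE $\subseteq$ P/poly.*

*Proof.* For given $r$, describe $\varphi$ by one bit per possible clause. Treat these bits as the last arguments of $F_r$, and leave their blocks live. At the end, subtract $c+\sigma/2$. On proper settings, the program is positive for true formulas and negative for false ones.

Apply the construction of Lemma 2, letting the server of a live variable respond at time 0 when that variable is 0. The resulting system depends only on $r$ and has polynomial size. A circuit for its optimal action decides all formulas with $r$ variables. ∎

*2) The fishing problem.* Let $N(t)$ count how many of $n$ independent capture times are at most $t$.

**Corollary 2.** *Deciding whether $\sup_\tau\mathbb E[N(\tau)-\tau]>0$ is PSPACE-hard, even if each capture time takes at most three values.*

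*Proof.* Divide all times in case (b) of Lemma 2 by $\varepsilon$. The wait from the last stage to time $2/\varepsilon$ costs at least $1/\varepsilon\ge n$, so it is never useful. The supremum is therefore $(\eta V)^+$. Thus this problem can replace WAIT as the oracle in Lemma 2. ∎

*3) Approximation.* The hard instances use numbers of exponentially different sizes, and their benefit of waiting is exponentially small. At fixed accuracy the problem is easy.

**Theorem 4.** *Suppose that $A_i$, and $R_i$ conditioned on $R_i>t$, can be sampled at unit cost. For every $\epsilon\in(0,1/2]$, there is a randomized rule whose expected AoI is at most $1+\epsilon$ times the optimum. It uses $n\exp\!\big(O(\epsilon^{-1}\log^2(1/\epsilon))\big)$ samples and arithmetic operations.*

The proof is in Appendix B.

## V. AoI-based Utility Maximization

Li et al. [3] also maximize the expected utility $\mathbb E\,e^{-a(\tau+X_\tau)}$. The same contrast appears for this objective.

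**Theorem 5.** *Fix a rational $a>0$.*

*(i) If $R_i$ is exponential with rate $\nu_i$, it is optimal to stop as soon as*
$$\sum_{i:R_i>t}\nu_i\,\mathbb E\big(e^{a(y-A_i)}-1\big)^+\Big|_{y=X_t}\le a .$$

*(ii) In cases (a) and (b) of Theorem 3, finding an optimal action is PSPACE-hard.*

The proof is in Appendix C.

## VI. Conclusion

Under Poisson updates, optimal waiting is tractable when the response times are exponential, or when the servers are identical with finitely supported response times. Once both properties are dropped, one fair coin per server makes the exact decision PSPACE-complete. Under standard complexity assumptions, a general treatment of heterogeneous servers must therefore be approximate.

Two questions remain. We have shown only #P-hardness when the servers differ in their update rates alone, and we do not know whether that case is PSPACE-complete. Our reduction also uses queries to calibrate its constants, and we do not know whether a many-one reduction exists for two-valued response times.

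## Appendix

### A. Proof of Theorem 2

Consider identical servers with update rate $\lambda$. Let $t_0=0$, and let $t_1<\dots<t_H$ be the possible response times. Let $C_h(k,y)$ be the optimal expected AoI at time $t_h$ with $k$ pending servers and $X=y\le x$. Let $Q_h(k,y)$ be the same quantity when the user must wait until $t_{h+1}$.

Then $C_H=t_H+y$, $C_h=\min\{t_h+y,Q_h\}$ and $Q_h(k,0)=t_{h+1}$. If $\pi_j$ is the binomial probability of $j$ responses at $t_{h+1}$, then almost everywhere
$$\partial_yQ_h(k,y)=\sum_j\pi_j\,e^{-j\lambda y}\,\partial_yC_{h+1}(k-j,y)\in[0,1]. \tag{4}$$
So $Q_h-t_h-y$ is non-increasing in $y$, and the user stops below one threshold for each pair $(h,k)$. Between consecutive thresholds, (4) makes every derivative a polynomial in $e^{-\lambda y}$ of degree at most $n$. Its coefficients are rational and have polynomial bit length, and it can be integrated in closed form.

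Working backwards, use bisection to find a rational threshold at which $|Q_h-t_h-y|\le\delta$. If stopping is within $\delta$ of optimal at $y=x$, use $x$ instead. Define the approximate $C_h$ by its value $t_h$ at 0, slope 1 below the threshold, and slope (4) above it. This adds at most $\delta$ to the uniform error at each level. The choice $\delta=2^{-p}/(4H)$ decides WAIT in polynomial time.

For deterministic response times, $h$ determines the pending set. The right side of (4) becomes $e^{-\Lambda y}\partial_yC_{h+1}$, where $\Lambda$ is the total update rate of the servers responding at $t_{h+1}$. Each piece of a derivative is then a single exponential, and the same argument applies. ∎

### B. Proof of Theorem 4

Let $s=\inf\{t:t\ge\epsilon X_t\}$, so that $X_s\le s/\epsilon$. Put $s_j=s(1+\epsilon)^j$ for $0\le j\le H$, where $H=\lceil2\log_{1+\epsilon}(1/\epsilon)\rceil$.

Replace any rule $\tau$ by the first $s_j\ge\tau$, or by $s_H$ if there is none. On every path, this multiplies the AoI by at most $1+\epsilon$:

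- If $\tau<s$, then $s\le\epsilon X_\tau$.
- If $s\le\tau\le s_H$, the waiting time grows by a factor of at most $1+\epsilon$.
- If $\tau>s_H$, then $s_H+X_{s_H}\le(1+\epsilon)s_H$.

Given the state at time $s$, this leaves a stopping problem with $H$ steps and costs in $[s,\bar c]$, where $\bar c=3s/\epsilon^2$.

Estimate a continuation cost by sampling $C$ next states and averaging their estimated optimal costs. The estimated optimal cost of a state is the smaller of its stopping cost and its recursively estimated continuation cost. At $s_H$ it is the stopping cost. Each level adds at most $\bar c/\sqrt C$ to the mean absolute error.

At each $s_j$, act greedily on a fresh estimate. A wrong action costs at most the error of that estimate, so the total expected loss is at most $H^2\bar c/\sqrt C$. For $C=\lceil9H^4\epsilon^{-6}\rceil$, this is at most $\epsilon s$. The rule is therefore within a factor $(1+\epsilon)^2$ of optimal, and its work is $O(nHC^H)$. Replacing $\epsilon$ by $\epsilon/3$ completes the proof. ∎

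### C. Proof of Theorem 5

(i) Let $I_t$ be the displayed sum, and put $U_t=e^{-a(t+X_t)}$. The drift of $U_t$ is $U_t(I_t-a)$, and $I_t$ is non-increasing. As in Theorem 1, the stated rule maximizes the integral of the drift on every path.

(ii) Rescale time so that $a=1$. We adapt Lemma 1 to the instances of Lemma 2, where it again suffices to consider $\tau\le t_H$. Put $Y_i=(e^{1-A_i}-1)^+$, so that $\mathbb EY_i=(e-2)\lambda_i+O(\lambda_i^2)$. The utility, divided by that of stopping at once, is
$$e^{-\tau}\Big(1+\max_iY_i\mathbf 1\{R_i\le\tau\}\Big).$$

Take $\lambda_i=\varepsilon w_i/\gamma$, where $\gamma$ is rational and $|\gamma-(e-2)|\le\varepsilon$. Put $W'=W+\sum_hg_h$. The estimates in Lemma 1 show that the mean of this ratio is
$$1+\varepsilon\Phi(\tau)+O(\varepsilon^2W'^2),$$
uniformly in $\tau$ and with an absolute implied constant.

In these instances $|\Phi^*|\ge\eta\delta$. So for a sufficiently small $\varepsilon$ of polynomial bit length, waiting is strictly better when $\Phi^*>0$, and stopping is strictly better when $\Phi^*<0$. An optimal action therefore answers every query in Lemma 2, and the proof of Theorem 3 applies. ∎
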